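# Exact acceptance rules for asynchronous Gibbs sampling ignore the sender on generic binary targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Gibbs sampling, workers resample their own coordinates and send the results over a network that may delay or lose them. Terenin, Simpson, and Draper proposed removing the resulting bias with a Metropolis-Hastings test at the receiver. We determine every memoryless acceptance rule under which all workers converge to the target for every fair schedule. Our result covers almost every distribution on $\{0,1\}^d$ and almost every fully connected Ising model, with the coordinates partitioned into blocks of size at least three. The rule may depend on the target and on the full states of both workers. It is exact if and only if the receiver's transition probabilities do not depend on the sender's state and define an irreducible chain that is reversible for the target. Necessity holds even without delays and with arbitrarily rare losses. For these targets, the Metropolis-Hastings rule is therefore inexact, and one explicit exact rule dominates all others. We give models on which sequential Gibbs sampling mixes in $O(d\log d)$ steps, while every exact rule needs $e^{\Omega(d)}$ messages.

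## 1 Introduction

Gibbs sampling updates one coordinate at a time, and each update depends on the preceding ones. On a cluster, respecting this order means waiting for the network. Asynchronous samplers avoid the wait by conditioning on whichever values have arrived.

This changes the distribution being sampled. Johnson et al. (2013) showed that the sampler can diverge on Gaussian targets. De Sa et al. (2016) gave examples of bias and slow mixing, and bounded both under Dobrushin's condition. Daskalakis et al. (2018) extended the bias bounds to functions of all coordinates. Exact parallel samplers exist when workers are allowed to wait: Gonzalez et al. (2011) synchronize conditionally independent updates, and Feng et al. (2019) simulate a Metropolis chain over reliable channels.

Our starting point is the proposal of Terenin et al. (2020), later extended by Terenin and Xing (2017), which requires neither waiting nor reliable delivery. Each message carries the sender's state, and the receiver accepts or rejects the new value by a Metropolis-Hastings (MH) test. Their convergence argument follows the marginal law of each worker and sets aside dependence between workers. In adaptive MCMC, dependence between a chain and its choice of kernel is known to break convergence for particular algorithms (Roberts and Rosenthal, 2007; Łatuszyński et al., 2013). A counterexample to one test, however, would leave open whether a better test succeeds.

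We answer this question for all memoryless tests at once. For generic binary targets, with at least three coordinates per worker, we prove that a rule is exact only if each worker follows a Markov chain that it could have simulated without reading any message. This identifies the best exact rule, and gives an exponential lower bound that holds even under Dobrushin's condition. We also show that every rule computed from the two workers' full conditionals alone has worst-case total variation error one. We know of no earlier lower bound that applies to all acceptance rules.

## 2 Acceptance Rules for Asynchronous Gibbs Sampling

We use the following notation throughout.

1. $\pi$ is a strictly positive distribution on $X=\{0,1\}^d$. Its full conditionals are $\pi_j(t\mid u)=\pi(x_j=t\mid x_{-j}=u_{-j})$, and $\delta_j(t)=\min_u\pi_j(t\mid u)$. The vector $v^j$ is $v$ with coordinate $j$ flipped.
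2. $C_1,\dots,C_m$ partition the coordinates among $m\ge2$ workers, with $|C_i|\ge3$. The owner of coordinate $j$ is $o(j)$.
3. $\mathbf x=(x_1,\dots,x_m)\in X^m$ lists the workers' states.

An *acceptance rule* is any family of functions $\alpha_{rj}(u,v)\in[0,1]$, defined for $j\notin C_r$ and $u_j\ne v_j$. It may be tailored to $\pi$ at any computational cost.

**Algorithm 1 (Asynchronous Gibbs with rule $\alpha$).** The cluster performs a sequence of the following operations.

- *Update $j$.* Worker $s=o(j)$ redraws coordinate $j$ from $\pi_j(\cdot\mid x_s)$ and sends $(j,u)$, where $u$ is its new state.
- *Deliver $(j,u)$ to a worker $r\neq o(j)$ in state $v$.* If $u_j\ne v_j$, the worker moves to $v^j$ with probability $\alpha_{rj}(u,v)$. Otherwise it stays at $v$.

The uncorrected algorithm has $\alpha=1$. The rule of Terenin et al. (2020) is $\min\{1,\,p(1-q)/(q(1-p))\}$, with $p=\pi_j(u_j\mid v)$ and $q=\pi_j(u_j\mid u)$.

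Averaging over the sender's draw gives the *flip probability*

$$k_{rj}(u,v)=\pi_j(1-v_j\mid u)\,\alpha_{rj}(\tilde u,v),\tag{1}$$

where $\tilde u$ is $u$ with coordinate $j$ set to $1-v_j$. It does not depend on $u_j$.

**Definition 2 (Exactness).** A *schedule* fixes the sequence of operations in advance, delivering each message at most once to each worker. Messages may be delayed, reordered, or lost. A schedule is *fair* if each coordinate is delivered infinitely often to each worker that does not own it. A rule is *exact* if, for every fair schedule and initial state, the law of every worker converges to $\pi$.

The lower bound needs only a much tamer class of schedules.

**Definition 3 (Reliable networks).** At each step a *network* picks a worker, which updates a uniformly random coordinate $j$ of its block. The network then picks a set $R$ of other workers, which receive the message at once. The rest never receive it. We call $(j,R)$ an *event*. The network's probabilities may depend on time, on earlier events, and (for $R$) on $j$, but not on sampled values.

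A network is *$\varepsilon$-reliable* if these conditional probabilities always pick each worker with probability in $[(1-\varepsilon)/m,(1+\varepsilon)/m]$, and omit each receiver with probability at most $\varepsilon$. It is *homogeneous* if, for some $L$, they depend on time and history only through the last $L$ events.

**Definition 4 (Non-degenerate targets).** The target is *non-degenerate* if the following hold.

- **(D1)** For each pair $j\ne l$ in a common block, the $2^{d-2}$ squared conditional correlations of coordinates $j$ and $l$, given all other coordinates, are non-zero and distinct.
- **(D2)** The conditional mean vector of each block, given the coordinates outside it, changes whenever one of those coordinates is flipped.

Appendix B shows that almost every target is non-degenerate, and that so is almost every fully connected Ising model with external fields.

**Theorem 5 (Classification of exact rules).** *Let $\pi$ be non-degenerate and let $\varepsilon\in(0,1)$. For any acceptance rule, the following are equivalent.*

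1. *The rule is exact.*
2. *There is an initial state from which, under every homogeneous $\varepsilon$-reliable network, the empirical distribution of every worker's states over network steps converges almost surely to $\pi$.*
3. *From every initial state, under every $\varepsilon$-reliable network that picks workers uniformly, the law of every worker converges to $\pi$.*
4. *The rule has the following three properties.*
   - *It is **blind**: $k_{rj}(u,v)=k_{rj}(v)$ does not depend on $u$.*
   - *It is **balanced**: $\pi(v)k_{rj}(v)=\pi(v^j)k_{rj}(v^j)$.*
   - *It is **connected**: for each $r$, the edges $\{v,v^j\}$ with $j\in C_r$ or $k_{rj}(v)>0$ connect $X$.*

*Statement 4 implies the others for every positive $\pi$.*

*Proof.* Appendix A. ∎

The obstruction is that a sender keeps the value it sends. An accepted message therefore correlates two workers. For a non-degenerate target, linear combinations of sequences of local Gibbs steps can turn this correlation into essentially any other correlation between their blocks. Exactness under all networks is preserved by such linear combinations. Any dependence of (1) on the sender then shows up as bias.

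### 2.1 The optimal exact rule

Define

$$k_j^*(v)=\min\Big\{\delta_j(1-v_j),\ \delta_j(v_j)\frac{\pi(v^j)}{\pi(v)}\Big\},\qquad \alpha^*_j(u,v)=\frac{k_j^*(v)}{\pi_j(u_j\mid u)}.\tag{2}$$

**Corollary 6 (Optimal rule).** *The rule $\alpha^*$ is exact for every positive $\pi$. If $\pi$ is non-degenerate, every exact rule satisfies $\alpha\le\alpha^*$ pointwise, and no rule that always accepts when $u_{-j}=v_{-j}$ is exact. In particular, the MH rule is then inexact.*

*Proof.* The rule $\alpha^*$ is blind, balanced, and positive. For any blind rule, minimizing over $u$ in (1) gives

$$k_{rj}(v)\le\delta_j(1-v_j).\tag{3}$$

Applying (3) at $v^j$ and using balance gives $k_{rj}\le k_j^*$. If a blind rule always accepts when $u_{-j}=v_{-j}$, then (3) gives $\pi_j(t\mid v)=\delta_j(t)$ for all $v$ and $t$. The full conditionals are then constant, which contradicts (D1). ∎

Thus an exact rule must sometimes reject a message from a sender whose state agreed with the receiver's. With independent, identically distributed events, $\alpha^*$ is optimal among exact rules in the sense of Peskun (1973).

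If every $\delta_j(t)$ is at least $\delta$, then $k_j^*(v)\ge\delta\,\pi_j(1-v_j\mid v)$. A message then moves the receiver with at least $\delta$ times the probability of a Gibbs step. We next examine what happens when $\delta$ is small.

## 3 Examples

### 3.1 A sparse repulsive model: exponential slowdown under Dobrushin's condition

Consider the Ising model

$$\pi(x)\propto\prod_j\lambda_j^{x_j}\exp\Big(-\sum_{j<l}J_{jl}x_jx_l\Big),\qquad 0<\lambda_j<\frac1{2d},\quad J_{jl}>0.\tag{4}$$

Since $\pi_j(1\mid u)<1/(2d)$, the influence of any coordinate on any other is at most $1/(2d)$. Dobrushin's coefficient is therefore at most $1/2$. By path coupling (Bubley and Dyer, 1997), sequential random-scan Gibbs is within $\eta$ of $\pi$ after $\lceil 2d\log(d/\eta)\rceil$ steps.

**Proposition 7 (Exponential lower bound).** *For almost every choice of $\lambda_j\in(\frac1{4d},\frac1{2d})$ and $J_{jl}\in(1,2)$, the following holds for every exact rule and every schedule. A worker that owns at most $d/2$ coordinates, starts at $0$, and has received $M$ messages is at total variation distance at least*

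$$\frac1{14}-\frac{Me^{1-d}}{2d}$$

*from $\pi$.*

*Proof.* By Theorem 5 and Proposition 9 below, each message turns a zero into a one with probability at most $\delta_j(1)\le e^{1-d}/(2d)$. The normalizing constant of (4) is at most $\prod_j(1+\lambda_j)\le e^{1/2}$. Under $\pi$, some coordinate outside the worker's block therefore equals one with probability at least $\frac d2\cdot\frac1{4d}\,e^{-1/2}>\frac1{14}$. ∎

### 3.2 The Sherrington-Kirkpatrick model: slowdown at every temperature

Let $\sigma=2x-1$ and $\pi(x)\propto\exp(\sum_{j<l}J_{jl}\sigma_j\sigma_l+\sum_j\theta_j\sigma_j)$. Take independent $J_{jl}\sim N(0,\beta^2/d)$ and $\theta_j\sim N(0,1)$, with $\beta>0$ fixed. This target is almost surely non-degenerate.

We have $\delta_j(t)\le\exp(2|\theta_j|-2\sum_l|J_{jl}|)$. Since $2\sqrt{2/\pi}>1$, Gaussian concentration shows that, with probability tending to one, every $\delta_j(t)$ is at most $e^{-\beta\sqrt d}$.

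Take a worker owning at most $d/2$ coordinates, and start its other coordinates in their least likely configuration. Under any exact rule, its distance from $\pi$ after $M$ messages is at least $1-2^{-d/2}-Me^{-\beta\sqrt d}$. For comparison, when $\beta<1/4$, sequential Gibbs mixes in $O(d\log d)$ steps with high probability (Anari et al., 2022).

### 3.3 Rules based on full conditionals: worst-case error one

The rule (2) uses the minimum of each full conditional over all states. Call a rule *local* if it has the form $A(\pi_j(u_j\mid v),\pi_j(u_j\mid u),u_j)$, with the same function $A$ for all targets. The uncorrected rule, the MH rule, and Barker's rule are local.

**Proposition 8 (Local rules).** *For every local rule, every $m\ge2$, and every $\eta>0$, there is an Ising model of degree $3m-1$ and Dobrushin coefficient at most $1/2$ with the following property. For some initial state and some fair schedule without delays, the total variation distance between one worker's law and $\pi$ has limit superior at least $1-\eta$.*

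*Proof.* Take $d=3m$, and suppose that the rule is exact for every non-degenerate model (4). Put $\psi(p)=pA(p,p,1)$. Blindness, with $u=v$ in (1), gives $k_{rj}(v)=\psi(\pi_j(1\mid v))$ whenever $v_j=0$.

By Fubini's theorem, for almost every $\lambda$ we can send all $J_{jl}$ to infinity through non-degenerate models. At $v=0$, (3) then gives $\psi(\lambda_j/(1+\lambda_j))\le\delta_j(1)\to0$. So $\psi$ vanishes almost everywhere on $(0,1/(2d+1))$. For fixed $J$, each $\pi_j(1\mid v)$ is a diffeomorphic function of $\lambda_j$ with values in this interval. Hence for almost every model no message ever turns a zero into a one, which contradicts connectedness.

Statement 3 of Theorem 5 therefore fails for some model (4). Conditioning on the network's events gives a fair schedule without delays along which some worker's error exceeds some $\gamma>0$ infinitely often. Take the product of $n$ copies of this model, and run each event on all copies in turn. The copies evolve independently. By Hoeffding's inequality, the error is infinitely often at least $1-2e^{-n\gamma^2/2}$. ∎

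## 4 Discussion

Terenin et al. (2020) analyze an operator that integrates each worker's kernel against the product of the workers' marginals. The joint law of the algorithm is not a product, and our proof rests on this difference. Their theorem also assumes a strict one-step contraction in total variation. Single-coordinate kernels on $\{0,1\}^d$ cannot satisfy this for $d\ge3$, because states at Hamming distance three cannot meet in one step. We therefore do not contradict their formal statement. We show that its conclusion fails on generic binary targets, although there each worker's kernel contracts after $d$ steps. Every acceptance probability that restores the conclusion is subject to (3).

Some form of non-degeneracy is needed. For uniform $\pi$, take a positive rule that depends only on $u\oplus v$. Under a reliable network the cluster forgets its initial state, since it can reach the all-zero state in boundedly many steps with probability bounded below. Translation symmetry then gives statement 3, whether or not the rule is blind.

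The theorem concerns exactness at all workers over a family of networks. It does not bound the size of the bias for a fixed target, and it does not exclude a rule tuned to one known network. We have not treated larger alphabets, blocks of size one or two, or rules with memory.

The result also indicates what a faster exact method could change. One option is to wait, as in Feng et al. (2019). Another is to send a second, independent draw in place of the retained one. Without delays, each MH step then preserves $\pi^{\otimes m}$, as in ensemble samplers (Goodman and Weare, 2010). Our classification does not cover that variant.

## A Appendix: classification of exact rules

We first prove sufficiency. For necessity, we express exactness through an invariant space of functions and show that this space cannot express independence of two workers' blocks. We then deduce that flip probabilities depend neither on the sender's block nor on its other coordinates.

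Sufficiency uses the splitting construction of Nummelin (1978), in the retrospective form of Mykland et al. (1995), and the paracontraction argument of Elsner et al. (1992).

**Proposition 9 (Sufficiency).** *Under a blind rule and any schedule, worker $r$ is a Markov chain. It takes a Gibbs step at each of its updates, and moves from $v$ to $v^j$ with probability $k_{rj}(v)$ at each delivery of coordinate $j$. If the rule is also balanced and connected, it is exact.*

*Proof.* By (1) and (3), acceptance can be decided by two coins, with success probabilities $\delta_j(u_j)/\pi_j(u_j\mid u)$ and $k_{rj}(v)/\delta_j(u_j)$. Toss the first when the message is created. Give the message the mark $u_j$ if this coin succeeds, and a blank mark otherwise. Given all randomness generated before the update, the mark equals $t$ with probability $\delta_j(t)$.

Realize worker $r$'s Gibbs steps and second coins by fresh uniform variables. List its marks and uniform variables in order of creation. Each has a fixed law given the preceding ones, so they are independent. The worker's path is a function of these variables, and uses each at most once. This proves the first claim.

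Under balance, all of the worker's kernels are self-adjoint on $L^2(\pi)$. Their spectra lie in $[0,1]$, since $k_{rj}(v)+k_{rj}(v^j)\le\delta_j(0)+\delta_j(1)\le1$. Each therefore strictly reduces the norm of any function that it does not fix.

Let $g_n$ be the worker's density with respect to $\pi$ after $n$ operations, and let $g$ be a limit point, so that $\|g_n\|\downarrow\|g\|$. Suppose that some kernels do not fix $g$, and let $\gamma>0$ be the least amount by which they reduce its norm. Choose $n$ with $\|g_n-g\|<\gamma$. This inequality persists until one of those kernels is applied, which happens by fairness. The norm then falls below $\|g\|$, a contradiction.

So all kernels fix $g$, and connectedness gives $g=1$. Since $\|g_n-1\|$ is non-increasing, $g_n\to1$. ∎

**Definition 10 (Preliminaries).** Write $x_i=(b_i,z_i)$, where $b_i\in\{0,1\}^{C_i}$ is worker $i$'s *block* and $z_i$ holds its *copies* of the other coordinates. Let $\mathbf z=(z_1,\dots,z_m)$. A superscript $r,j$ flips worker $r$'s copy of coordinate $j$.

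Let $T_e$ be the kernel on $X^m$ of the event $e$. For a word $w=(e_1,\dots,e_L)$, let $T_w=T_{e_1}\cdots T_{e_L}$. Put $G_j=T_{(j,\varnothing)}$ and $\Delta_{rj}=T_{(j,\{r\})}-G_j$. Then

$$\Delta_{rj}F(\mathbf x)=k_{rj}(x_{o(j)},x_r)\,\big[F(\hat{\mathbf x}^{r,j})-F(\hat{\mathbf x})\big],\tag{5}$$

where $\hat{\mathbf x}$ is $\mathbf x$ with the owner's coordinate $j$ set to the opposite of worker $r$'s copy.

Let $P_i$ be the average of $G_j$ over $j\in C_i$. The operator $E_i=\lim_n P_i^n$ integrates $b_i$ against $\pi(\cdot\mid z_i)$. Put $E=E_1\cdots E_m$.

The *baseline network* picks workers uniformly and omits each receiver independently with probability $\varepsilon/2$. Let $P$ be its kernel. Fix a closed communicating class $\mathcal C$ of $P$, with stationary law $\mu$. When statement 2 is assumed, choose $\mathcal C$ reachable from the given initial state. The class is closed under every event. Undelivered updates can change the blocks arbitrarily, so $\mathcal C=\{\mathbf x:\mathbf z\in\mathcal Z\}$ for some set $\mathcal Z$.

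As in the theory of weighted automata (Schützenberger, 1961), we consider the functions that vanish after every word:

$$U=\{F:X^m\to\mathbb R\ :\ \mu T_wF=0\text{ for every word }w,\text{ including the empty word}\}.$$

This linear space is invariant under every $T_e$, and hence under every $E_i$. It contains all functions vanishing on $\mathcal C$. Its members have mean zero under

$$\nu=\mu E,\qquad \nu(\mathbf x)=\rho(\mathbf z)\prod_i\pi(b_i\mid z_i),$$

where $\rho$ is a distribution with support $\mathcal Z$.

**Lemma 11 (Marginals).** *If statement 2 or 3 of Theorem 5 holds, then $f(x_r)\in U$ for every $r$ and every $f$ with $\pi f=0$.*

*Proof.* In either case the baseline network gives $\mu f=0$. Fix a word $w$ of length $L$, and let $p_w>0$ be its baseline probability.

Assume statement 2. We use the perturbation identity of Schweitzer (1968). Solve $g-Pg=f$ on $\mathcal C$, and fix $i\ne r$. Modify the baseline as follows: whenever the last $L$ events form $w$, with probability $\eta$ pick worker $i$ and deliver nothing. For small $\eta>0$ this network is homogeneous and $\varepsilon$-reliable, and gives every event positive probability.

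The state and the last $L$ events form a finite Markov chain, whose state enters $\mathcal C$ with positive probability. By the ergodic theorem, this chain has a stationary law $\mu_\eta$ carried by $\mathcal C$ with $\mu_\eta f=0$. Stationarity, applied to $g$, gives

$$0=\mu_\eta(g-Pg)=\eta\,\mu_\eta\big[\mathbf 1_w\,(P_i-P)g\big].$$

Every limit point of $\mu_\eta$ as $\eta\to0$ is stationary for the baseline, so it gives $(\mathbf x,w)$ the mass $p_w\,\mu T_w(\mathbf x)$. Hence $\mu T_w(P_i-P)g=0$. Since $w$ is arbitrary, $f-(g-P_ig)\in U$. Now apply $E_i$, which fixes $f$ and annihilates $g-P_ig$.

Assume statement 3 instead. Start in $\mathcal C$, where $P$ is aperiodic, and fix $j\notin C_r$. Modify the baseline only at steps whose index is a perfect square. At such a step, if the last $L$ events form $w$ and coordinate $j$ is updated, deliver to $r$ surely.

The mean of $f$ just after these steps tends to a positive multiple of $\mu T_w\Delta_{rj}f$. So $\Delta_{rj}f\in U$. Now $T_{(j,R)}f$ equals $G_jf+\Delta_{rj}f$ if $r\in R$, and $G_jf$ otherwise. For every $j$, the function $G_jf$ is again a centered function of $x_r$. Induction on the length of $w$ gives $\mu T_wf=0$. ∎

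From here on, we assume non-degeneracy and the conclusion of Lemma 11.

**Definition 12 (Test functions).** Let $\chi(b)=(-1)^{\sum_jb_j}$. For each worker $i$ and value $z$ of its copies, let

$$\Lambda(z)=\operatorname{span}\{\pi(\cdot\mid z),\chi\}\subset\mathbb R^{\{0,1\}^{C_i}}.$$

Let $N_i$ be the space of functions $n(b,z)$ such that $\sum_b\pi(b\mid z)n(b,z)=\sum_b\chi(b)n(b,z)=0$ for all $z$. We regard its members as functions of $x_i$.

We use three elementary facts.

- **(N1)** If $f(x_i)$ ignores some coordinate of $b_i$, then $f-E_if\in N_i$. In particular, $\xi_l=b_{il}-E_ib_{il}\in N_i$ for $l\in C_i$.
- **(N2)** Given an edge $Q$ of the cube $\{0,1\}^{C_i}$, any function can be placed in $N_i$ by changing only its values at $b\in Q$. Indeed, $\chi$ has opposite signs at the ends of $Q$, so the two constraints form an invertible system.
- **(N3)** If $z$ and $z'$ differ in one coordinate, then $\Lambda(z)\cap\Lambda(z')=\mathbb R\chi$. To see this, suppose that $a\pi(\cdot\mid z)-a'\pi(\cdot\mid z')\in\mathbb R\chi$. Summing over $b$ gives $a=a'$. Summing against each coordinate of $b$ and using (D2) gives $a=0$.

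Note also that $\mathbb R\chi$ contains no non-zero vector of constant sign.

**Lemma 13 (Local operators).** *For $n,n'\in N_i$, the operator $F\mapsto n\,E_i(n'F)$ is a polynomial in the operators $G_j$, $j\in C_i$. It therefore preserves $U$.*

*Proof.* These operators act only on $x_i$, so we work in $L^2(\pi)$. For distinct $j,l\in C_i$ and a configuration $y$ of the other $d-2$ coordinates, let

$$\varphi_{j,l,y}(x)=\big(x_l-\pi(x_l=1\mid y)\big)\mathbf 1_y(x).$$

The self-adjoint operator $G_jG_lG_j$ has eigenvalue $0$ on $\ker G_j$ and eigenvalue $1$ on each $\mathbf 1_y$. Its eigenvalue on $\varphi_{j,l,y}$ is the squared conditional correlation given $y$, which is less than one because $\pi$ is positive. These vectors span $L^2(\pi)$. By (D1), each of the last eigenvalues is simple. The orthogonal projection onto $\varphi_{j,l,y}$ is thus a polynomial in $G_jG_lG_j$.

Fix $z$, and consider the vectors $\varphi_{j,l,y}$ for which $y$ extends $z$. For fixed $j$, they correspond to the edges of the cube $\{0,1\}^{C_i\setminus\{j\}}$. They therefore span the centered functions supported on $z$ that ignore coordinate $j$. A function orthogonal to $\chi$ has no top Fourier coefficient, so it is a sum of functions that each ignore a coordinate. As $j$ varies, the vectors thus span the space $N_{i,z}$ of members of $N_i$ supported on $z$.

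Join two of these vectors when they are not orthogonal. The resulting graph is connected. For fixed $j$, edges sharing one vertex give non-orthogonal vectors, and $\langle\varphi_{j,l,y},\varphi_{l,j,y}\rangle\ne0$ by (D1).

The product of the projections along a path from $\varphi'$ to $\varphi$ is a non-zero multiple of $F\mapsto\varphi\langle\varphi',F\rangle$. By linearity we obtain $F\mapsto n\langle n',F\rangle$ for all $n,n'\in N_{i,z}$. Divide by the marginal probability of $z$ and sum over $z$. ∎

For a set $I$ of one or two workers, define

$$H_I=\Big\{h(\mathbf z)\ :\ h\prod_{i\in I}n_i\in U\text{ for all }n_i\in N_i\Big\}.$$

Also define the flip probability averaged over the sender's block,

$$\kappa_{rj}^b(\mathbf z)=E_{o(j)}\,k_{rj}\big(x_{o(j)},(b,z_r)\big).$$

It depends on $\mathbf z$ only through $z_r$ and $z_{o(j)}$.

**Lemma 14 (Closure).** *The linear spaces $H_I$ have the following properties.*

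- **(H1)** *If $F\in U$ and $n_i'\in N_i$, then $E(F\prod_{i\in I}n_i')\in H_I$.*
- **(H2)** *We have $1\in H_{\{r\}}$, and $H_I$ is closed under multiplication by functions of $(z_i)_{i\in I}$.*
- **(H3)** *If $h\in H_I$, $r\in I$, and $j\notin C_r$, then $\kappa_{rj}^bh\in H_I$. If also $o(j)\notin I$, then $\kappa^b_{rj}(\mathbf z)\,h(\mathbf z^{r,j})\in H_I$.*

*Proof.* For (H1), apply Lemma 13 for $i\in I$ and apply $E_i$ for $i\notin I$. Property (H2) follows from Lemma 11, together with the fact that $N_i$ is closed under multiplication by functions of $z_i$.

If $o(j)\in I$, then (H3) is a case of (H2). Suppose that $o(j)\notin I$. Fix a value $z$ of $z_r$, and let $z^*$ be $z$ or $z^j$. Choose disjoint edges $Q,Q'$ that avoid $b$. By (N2), there are $n_r,n_r'\in N_r$ such that:

- $n_r$ is supported on $(\{b\}\cup Q)\times\{z\}$, with $n_r(b,z)=1$;
- $n_r'$ is supported on $(\{b\}\cup Q')\times\{z^*\}$, with $n'_r(b,z^*)=1$.

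If $I$ has another member $i$, take $n_i=n_i'=\xi_l$ for some $l\in C_i$.

Apply (H1) to $F=\Delta_{rj}(h\prod_I n_i)$. By (5), up to a positive function of $(z_i)_{i\in I}$, the result is

$$-\kappa^b_{rj}\,h\,\mathbf 1\{z_r=z\}\ \text{ if }z^*=z,\qquad \kappa^b_{rj}\,h(\mathbf z^{r,j})\,\mathbf 1\{z_r=z^j\}\ \text{ if }z^*=z^j.$$

Remove the positive factor by (H2) and sum over $z$. ∎

Call the move $\mathbf z\to\mathbf z'=\mathbf z^{s,j}$ *active* if $\mathbf z\in\mathcal Z$ and $\kappa_{sj}^b(\mathbf z)>0$ for some $b$. Then $\mathbf z'\in\mathcal Z$, because $\mathcal C$ is closed. Its forward and backward fluxes are the vectors

$$\Phi(b)=\pi(b\mid z_s)\,\kappa^b_{sj}(\mathbf z),\qquad\Phi'(b)=\pi(b\mid z_s')\,\kappa^b_{sj}(\mathbf z').$$

**Lemma 15 (Balance).** *For an active move, $\Phi'-c\Phi\in\mathbb R\chi$ for some $c>0$. The reverse move is active. Moreover, $\Phi\notin\Lambda(z_s)$ or $\Phi'\notin\Lambda(z_s')$.*

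*Proof.* Write $z=z_s$ and $z'=z_s'$, and let $\omega$ range over the copies of the other workers. Put $\kappa_b^+(\omega)=\kappa_{sj}^b(z,\omega)$ and $\kappa_b^-(\omega)=\kappa_{sj}^b(z',\omega)$.

Let $W^+$ consist of the functions $g(\omega)$ with $g\,\mathbf 1\{z_s=z\}\in H_{\{s\}}$, and define $W^-$ in the same way using $z'$. Both contain $1$. By (H3), multiplication by $\kappa_b^+$ maps both spaces into $W^+$, and multiplication by $\kappa_b^-$ maps both into $W^-$. So every monomial in these functions that has a factor $\kappa_b^+$ lies in $W^+$, and likewise for $\kappa_b^-$ and $W^-$.

Partition the values of $\omega$ into cells according to the vector $(\kappa_b^+(\omega),\kappa_b^-(\omega))_b$. By interpolation, the indicator of each cell $\Gamma$ is a polynomial in this vector. Call $\Gamma$ *forward* if some $\kappa_b^+$ is positive on it. In that case $\mathbf 1_\Gamma$ is a multiple of $\kappa_b^+\mathbf 1_\Gamma$, so it lies in $W^+$. Define *backward* cells in the same way. Their indicators lie in $W^-$.

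Consider the net flux

$$D(g)(b)=\sum_\omega g(\omega)\big[\rho(z',\omega)\pi(b\mid z')\kappa_b^-(\omega)-\rho(z,\omega)\pi(b\mid z)\kappa_b^+(\omega)\big].$$

For $g\in W^+$ and $n\in N_s$ supported on $z$, equation (5) gives

$$0=\nu\Delta_{sj}(gn)=\sum_bn(b,z)\,D(g)(b).$$

Thus $D(W^+)\subset\Lambda(z)$, and similarly $D(W^-)\subset\Lambda(z')$. By (N3), $D(1)\in\mathbb R\chi$, and $D(\mathbf 1_\Gamma)\in\mathbb R\chi$ for every cell that is both forward and backward. Cells that are neither contribute zero.

Let $D^+$ be the sum of $D(\mathbf 1_\Gamma)$ over cells that are only forward, and $D^-$ the sum over cells that are only backward. Then $D^+\in\Lambda(z)$, $D^-\in\Lambda(z')$, and $D^++D^-\in\mathbb R\chi$. By (N3), $D^+\in\mathbb R\chi$. Every term of $D^+$ is non-positive, so every term vanishes.

The cell $\Gamma$ of the given active move has $\rho(z,\Gamma)>0$, so it must be both forward and backward. Hence

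$$\rho(z',\Gamma)\,\Phi'-\rho(z,\Gamma)\,\Phi\in\mathbb R\chi,$$

with both coefficients positive. This is the first claim. Summing over $b$ shows that $\Phi'\ne0$, which is the second.

Finally, if $\Phi\in\Lambda(z)$ and $\Phi'\in\Lambda(z')$, then $\Phi$ lies in both spaces, and so in $\mathbb R\chi$. This is impossible, because $\Phi$ is non-negative and non-zero. ∎

The next lemma uses the fact that the sender keeps the value it sends.

**Lemma 16 (Blocks cannot remain independent).** *If $r\ne s$, every non-negative member of $H_{\{r,s\}}$ vanishes on $\mathcal Z$.*

*Proof.* Let $S$ be the set of points of $\mathcal Z$ at which some non-negative member of $H_{\{r,s\}}$ is positive. Suppose that $S$ is non-empty.

*Step 1: $S=\mathcal Z$.* Suppose that an event $e=(j,R)$ can take $\mathbf x\in\mathcal C$ to $\mathbf x'$, and that $h(\mathbf z')>0$ for some non-negative $h\in H_{\{r,s\}}$.

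For each $i\in\{r,s\}$, choose three distinct parallel edges $Q_i\ni b_i$, $Q_i'$, and $Q_i''$ of its cube, in direction $j$ if $j\in C_i$. This is possible because $|C_i|\ge3$. The event cannot move the block of worker $i$ off any of these edges.

By (N2), choose $n_i,n_i'\in N_i$ that equal $1$ on $Q_i$ for all values of the copies, and that vanish outside $Q_i\cup Q_i'$ and $Q_i\cup Q_i''$ respectively. Then

$$n_r'n_s'\,T_e(hn_rn_s)=\mathbf 1\{b_r\in Q_r,\ b_s\in Q_s\}\,T_eh.$$

This function is non-negative, and positive at $\mathbf x$. By (H1), $\mathbf z\in S$. Irreducibility of $\mathcal C$ now gives $S=\mathcal Z$.

*Step 2: a contradiction.* Fix $j\in C_r$. The marginal of $\mu$ at worker $s$ is $\pi$, so its copy of $j$ takes both values on $\mathcal C$. There is therefore an active move $\mathbf z\to\mathbf z^{s,j}$. Use the notation $z,z',\omega,\Phi,\Phi'$ of Lemma 15. Let $y$ be worker $r$'s copies in $\mathbf z$, and let $t$ be the value of coordinate $j$ in $z$.

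Choose a non-negative $h\in H_{\{r,s\}}$ with $h(\mathbf z)>0$. Take any $n\in N_s$ supported on $z$, and set

$$n_r=\big(\mathbf 1\{b_{rj}=t\}-p\big)\mathbf 1\{z_r=y\},\qquad p=\pi(b_{rj}=t\mid y)\in(0,1).$$

When worker $s$ leaves $z$ by this move, the sender has just drawn $1-t$, so $n_r=-p$. When worker $s$ enters $z$, the sender has just drawn $t$, so $n_r=1-p$. The two terms arising from (5) therefore have the same sign:

$$0=\nu\Delta_{sj}(h\,n_r\,n)=\sum_bn(b,z)\big[p\,a\,\Phi(b)+(1-p)\,a'\,\Phi'(b)\big].$$

Here $a=\sum\rho(z,\omega)h(z,\omega)>0$ and $a'=\sum\rho(z',\omega)h(z,\omega)\ge0$, with both sums over those $\omega$ in which $z_r=y$. The fluxes are the same for all such $\omega$, because $r$ owns $j$.

Since $\Phi'-c\Phi\in\mathbb R\chi$ with $c>0$, it follows that $\Phi\in\Lambda(z)$. The same argument for the reverse move gives $\Phi'\in\Lambda(z')$. This contradicts Lemma 15. ∎

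**Lemma 17 (The sender's block).** *On $\mathcal C$, we have $k_{rj}(x_{o(j)},x_r)=\kappa_{rj}^{b_r}(\mathbf z)$.*

*Proof.* Let $s=o(j)$ and fix $v=(b,y)$. By Lemma 11, $U$ contains

$$F=\Delta_{rj}\mathbf 1\{x_r=v^j\}=k_{rj}(x_s,v)\mathbf 1\{x_r=v\}-k_{rj}(x_s,v^j)\mathbf 1\{x_r=v^j\}.$$

Choose $n_r'\in N_r$ supported on $z_r=y$, with $n_r'(v)=1$. Let $n_s'=k_{rj}(\cdot,v)-E_sk_{rj}(\cdot,v)$. This ignores coordinate $j$, so it lies in $N_s$ by (N1). By (H1),

$$\pi(b\mid y)\,\mathbf 1\{z_r=y\}\operatorname{Var}_\pi\big(k_{rj}(x_s,v)\mid z_s\big)\in H_{\{r,s\}}.$$

By Lemma 16, this function vanishes on $\mathcal Z$. ∎

**Lemma 18 (The sender's copies).** *An active move of worker $s$ leaves $\kappa_{rl}^b$ unchanged, for all $r\ne s$, $l\notin C_r$, and $b$.*

*Proof.* Let the move flip coordinate $j$. There is nothing to prove unless $o(l)=s$. In that case $g=\kappa_{rl}^b$ is a function of $(z_r,z_s)$, and $g\in H_{\{r\}}$ by (H2) and (H3). Put $\partial g(\mathbf z)=g(\mathbf z^{s,j})-g(\mathbf z)$.

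Choose $\xi=\xi_{l'}$ with $l'\in C_r\setminus\{j\}$. By (5) and Lemma 17, the function $\Delta_{sj}(g\xi)\in U$ agrees on $\mathcal C$ with $\kappa_{sj}^{b_s}\,\partial g\,\xi$. The latter is thus also in $U$.

Apply (H1) with $n_r'=\xi$ and any $n\in N_s$, and divide by $E_r\xi^2>0$. This gives $\Psi\,\partial g\in H_{\{r,s\}}$, where

$$\Psi(\mathbf z)=\sum_an(a,z_s)\,\pi(a\mid z_s)\,\kappa_{sj}^a(\mathbf z).$$

By (H2) and (H3), we may multiply by $\partial g$ and by $\Psi$. So $(\Psi\,\partial g)^2\in H_{\{r,s\}}$, and it vanishes on $\mathcal Z$ by Lemma 16.

By the last claim of Lemma 15, we can choose $n$ so that $\Psi\ne0$ at one end of the move. Hence $\partial g=0$ there. ∎

**Proposition 19 (Necessity).** *The rule is blind, balanced, and connected.*

*Proof.* Fix $\mathbf z^*\in\mathcal Z$, and put $\hat\kappa_{rj}^b(z)=\kappa_{rj}^b(z,\mathbf z^*_{-r})$. Call a path of worker $r$'s copies *admissible* if it starts at $z_r^*$ and each step $z\to z^j$ has $\hat\kappa^b_{rj}(z)>0$ for some $b$. We claim that if every $z_i$ is the end of an admissible path, then

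$$\mathbf z\in\mathcal Z\qquad\text{and}\qquad\kappa^b_{rj}(\mathbf z)=\hat\kappa^b_{rj}(z_r)\ \text{ for all }r,j,b.\tag{6}$$

We use induction on the total length of the paths, the case of length zero being immediate. Delete the last step of any non-empty path. By the induction hypothesis, the deleted step is an active move, so $\mathbf z\in\mathcal Z$. Now fix $r$. If all other workers' paths are empty, the equality in (6) holds by definition. Otherwise delete the last step of one of those paths and apply Lemma 18.

By (6), any flip that can occur at such a $\mathbf z$ extends an admissible path. The product of the sets of endpoints is therefore closed under all events, and so equals $\mathcal Z$. Each marginal of $\mu$ has full support, so each factor contains all values of the copies. Hence $\mathcal C=X^m$.

Lemma 17 and (6) now show that the rule is blind. Irreducibility of $\mathcal C$ shows that it is connected. Finally,

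$$0=\mu\Delta_{rj}\mathbf 1\{x_r=v\}=\pi(v^j)k_{rj}(v^j)-\pi(v)k_{rj}(v),$$

so it is balanced. ∎

*Proof of Theorem 5.* Proposition 9 shows that statement 4 implies statement 1.

The events of an $\varepsilon$-reliable network are independent of the randomness used for draws and acceptances, and they almost surely form a fair schedule. Under statement 1, conditioning on the events shows that every worker's law converges to $\pi$, from any start. This gives statement 3.

For a homogeneous network, it also shows that every stationary law of the finite chain formed by the state and the last $L$ events has marginals $\pi$. The ergodic theorem then gives statement 2. None of these steps uses non-degeneracy.

Each of statements 2 and 3 implies statement 4, by Lemma 11 and Proposition 19. ∎

## B Appendix: non-degeneracy of generic targets

**Proposition 20 (Genericity).** *Lebesgue-almost every positive distribution on $X$ is non-degenerate. So is the Ising model $\pi(x)\propto\exp(\sum_j\theta_jx_j+\sum_{j<l}J_{jl}x_jx_l)$, for Lebesgue-almost every $(\theta,J)$.*

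*Proof.* Conditions (D1) and (D2) hold when finitely many real-analytic functions of the parameters are non-zero. Both parameter spaces are connected. It is therefore enough to find, for each function, one Ising model at which it is non-zero. Parameters that are not mentioned are set to zero.

- The conditional correlation of coordinates $j$ and $l$ is non-zero when $J_{jl}=1$.
- Let $y,y'$ be configurations of the other coordinates, with $y_a=0$ and $y_a'=1$ for some $a$. Take $J_{jl}=1$ and let $J_{ja}\to-\infty$. The squared correlation given $y$ is a positive constant. Given $y'$, the covariance and the variance of coordinate $j$ are both of order $e^{J_{ja}}$, while the variance of coordinate $l$ tends to $1/4$. The squared correlation given $y'$ therefore tends to zero.
- Let $a\notin C_i$ and $j\in C_i$. When $J_{ja}=1$, flipping coordinate $a$ changes the conditional mean of coordinate $j$. ∎

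The models of Section 3 differ from this parametrization by smooth invertible changes of parameters, so the proposition applies to them.
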